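# A Data-Rate Theorem for Recursive Identification of Gaussian ARX Systems Under One-Bit Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable ARX system, one bit per sample is known to suffice for attaining the Cramér–Rao lower bound of the unquantized data (original CRLB). This paper studies what happens when the poles are arbitrary. The system runs in open loop with Gaussian noise, and its input is a stably and invertibly filtered Gaussian sequence plus a bounded non-resonant signal. Let $M$ be the product of the moduli of the poles outside the unit circle, and measure errors in units of the original CRLB. We construct a single one-bit algorithm that needs only the model orders, and prove converses for all one-bit schemes. If $M=1$, the remote estimate follows the least-squares estimate with error $O_P(k^{-1/2})$, which is the best possible order. If $1<M<2$, its error is bounded in probability, but every scheme loses efficiency: averaged over any prior density, the self-normalized asymptotic risk exceeds that of least squares by at least $(1-2/\pi)(M^2-1)$. If $M>2$, the error of every scheme diverges at almost every parameter, and the largest fraction of the samples that the link can deliver is $1/\log_2M$.

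## 1 Introduction

### 1.1 Background and motivation

Liu, Ke, Shao and Zhao (2026) showed that a one-bit link costs asymptotically nothing in the identification of a stable autoregressive system with exogenous inputs (ARX system). Their quantizer computes the recursive least-squares (RLS) estimate. Their remote estimator follows it by stochastic approximation (SA), with steps of order $k^{-\alpha}$, $1/2<\alpha<1$. These steps are negligible beside the statistical error $k^{-1/2}$.

The first numerical example in that paper has $A(q)=1+0.2q^{-1}+q^{-2}$. Both poles lie on the unit circle, just outside the scope of its theorems. Two of the five parameters can then be estimated with error $1/k$, so the SA steps are no longer negligible. With poles outside the circle, some errors become exponentially small. This raises the question studied here: **for which pole locations can one bit per sample carry the accuracy of the original data?**

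### 1.2 Related literature

Adaptive one-bit quantization of the current observation inflates the asymptotic variance by $\pi/2$ (You, 2015; Kipnis and Duchi, 2017). Liu et al. (2026), the closest work to ours, remove this factor for stable systems. Quantized least-squares estimates are also transmitted in linear bandits (Mitra et al., 2023) and online LQR (Han et al., 2026), where the estimates converge at polynomial rates. Fellouris (2012) obtains asymptotically optimal drift estimates from one-bit messages. These are sent at stopping times in continuous time, so their number per unit time is not capped.

The product of the unstable poles governs the data-rate theorems for stabilization and state estimation (Nair and Evans, 2004; Tatikonda and Mitter, 2004; Kostina et al., 2022). There the known dynamics determine the shape of the quantization cells. In identification the dynamics are the message. The confidence ellipsoid can be exponentially thin, and its orientation depends on the unknown parameter. We borrow from this literature the idea of sending variable-length descriptions over a fixed-rate link; see Sahai and Mitter (2006).

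Least squares without a stability assumption has been analyzed by Anderson (1959), Lai and Wei (1983), Chan and Wei (1988), Simchowitz et al. (2018), and Sarkar and Rakhlin (2019). Appendix B adapts their arguments to the form needed here.

### 1.3 Main contributions

Under the Gaussian open-loop assumptions of Section 2.2, we prove the following.

i) One algorithm, given neither the poles nor a parameter bound, attains the scale of the original CRLB whenever $M<2$. It is asymptotically equivalent to RLS when $M=1$, including unit-circle poles of any multiplicity. Its tracking error has the optimal order in both cases. For stable systems this is $1/k$ in Euclidean norm, compared with $k^{-\alpha}$ for RLS–SA.

ii) No one-bit scheme is asymptotically equivalent to RLS at any parameter with $M>1$. We also give an explicit lower bound on the excess risk.

iii) For almost every parameter with $M>2$, no scheme attains the CRLB scale. The best effective sample fraction is $1/\log_2M$, and the same algorithm achieves it.

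The main tool is Lemma A.2. It shows that a point which is close to the parameter in the Fisher metric also determines that metric up to a constant factor, uniformly in time and in the poles. The shape of the ellipsoid therefore never has to be transmitted.

### 1.4 Overview and notations

Section 2 states the problem, Section 3 the algorithm, and Section 4 the theorems. Section 5 gives examples and Section 6 concludes. Auxiliary results are in the appendices.

We write $\|v\|_Q=(v^TQv)^{1/2}$, and $\iota_i$ for the $i$-th unit vector. Symmetric matrices are compared in the semidefinite order, and $X\asymp Y$ means $cY\le X\le CY$. The positive constants $c,C$ may change from line to line. They may depend on the system but never on time indices. $O_P(1)$ means bounded in probability.

## 2 Preliminaries

### 2.1 Problem formulation

Consider
$$y_k+a_1y_{k-1}+\dots+a_my_{k-m}=b_1u_{k-1}+\dots+b_nu_{k-n}+d_k,\qquad k\ge1,$$
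with $m,n\ge1$, $y_k=0$ for $k\le0$, and $u_k=0$ for $k<0$. Put $p=m+n$,
$$\theta=[a_1,\dots,a_m,b_1,\dots,b_n]^T,\qquad \phi_k=[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T .$$
Let $F_0$ be block diagonal, with lower shift matrices of sizes $m$ and $n$ as blocks, and let $F(\vartheta)=F_0-\iota_1\vartheta^T$. With $\phi_0=0$ and $d_0=0$,
$$\phi_{k+1}=F(\theta)\phi_k-\iota_1d_k+\iota_{m+1}u_k,\qquad k\ge0.\tag{1}$$
The eigenvalues of $F(\theta)$ are $n$ zeros and the poles, which are the roots $\lambda_i$ of $z^m+a_1z^{m-1}+\dots+a_m$. Define the Mahler measure and its logarithm by
$$M(\theta)=\prod_{i=1}^m\max\{1,|\lambda_i|\},\qquad h(\theta)=\log_2M(\theta).$$
Set $\gamma_k=k^{-1/2}$ if $M(\theta)=1$, and $\gamma_k=1$ otherwise.

The RLS estimate $w_k$, started from any $w_0$ and $P_0>0$, satisfies
$$w_k=w_{k-1}+P_k\phi_k(y_k-\phi_k^Tw_{k-1}),\qquad V_k:=P_k^{-1}=P_0^{-1}+\sum_{l=1}^k\phi_l\phi_l^T.\tag{2}$$
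For noise variance $\sigma^2$, the Fisher information is $J_k=\sigma^{-2}\sum_{l=1}^k\mathbb E[\phi_l\phi_l^T]$. The original CRLB is $J_k^{-1}$.

**Definition 1.** A *one-bit scheme* produces at each time $k$ a bit $s_k$, a measurable function of $u_0,\dots,u_k,y_1,\dots,y_k$. It also produces an estimate $\hat\theta_k$, a function of $s_1,\dots,s_k$. Both may use a shared random seed that is independent of the data and whose law does not depend on $\theta$.

**Definition 2.** A scheme *attains the CRLB scale* at $\theta$ if $\|\hat\theta_k-\theta\|_{J_k}=O_P(1)$. It is *lossless* at $\theta$ if $\|\hat\theta_k-w_k\|_{J_k}\to0$ in probability.

**Remark 1.** Without stability, even $J_k^{1/2}(w_k-\theta)$ need not be asymptotically normal, although it is bounded in probability (Lemma B.3). A lossless scheme inherits whatever limit law RLS has.

### 2.2 Assumptions

**Assumption 1.** The $d_k$, $k\ge1$, are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

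**Assumption 2.** The input is $u_k=r_k+\sum_{i=0}^kf_ie_{k-i}$. Here $\{r_k\}$ is deterministic and bounded, and the $e_k$ are independent $\mathcal N(0,1)$ variables, independent of $\{d_k\}$. Also $\sum_i|f_i|<\infty$, and $\sum_if_iz^i\ne0$ for $|z|\le1$.

**Assumption 3** (non-resonance). The recursion $\psi_{k+1}=F(\theta)\psi_k+\iota_{m+1}r_k$, $k\ge0$, has a bounded solution.

**Remark 2.** Assumption 3 is automatic when no pole is on the unit circle: solve the stable part forward and the explosive part backward. It therefore holds for almost every $\theta$. It also holds when $r_k$ is a finite sum of sinusoids whose frequencies avoid the unit-circle poles.

## 3 Algorithm design

Both ends of the link use the matrices
$$G_t(\vartheta)=\sum_{i=0}^{t-1}F(\vartheta)^i\big(F(\vartheta)^i\big)^T,\qquad H_t(\vartheta)=\sum_{l=1}^tG_l(\vartheta),$$
and the number $\Gamma(\vartheta)=2+\|F(\vartheta)\|^2$. An omitted argument means $\vartheta=\theta$. Lemma B.1 gives $H_k\asymp J_k$ for $k>p$, and we use this without further comment.

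Integers are written in the prefix-free delta code of Elias (1975), with a sign. For every $\eta>0$, the word for $\nu\in\mathbb Z$ has length at most
$$(1+\eta)\log_2(1+|\nu|)+C_\eta.\tag{3}$$

Bits are grouped into packets. Before a packet, both ends know times $t<t'$, a point $z$, and a tolerance $\varepsilon\in(0,1]$. The quantizer also knows a target $w$. The packet approaches $w$ in stages, and each stage computes its lattice from the outcome of the preceding one.

**Packet**$(t,t',z,\varepsilon;w)$

1. Put $L=t'-t$, $\ell=\lceil\sqrt L\rceil$, $x_{-1}=z$, $\tau_{-1}=t$, and $\tau_i=\min\{t+i\ell,t'\}$ for $0\le i\le\ell$.
2. Put $K=\max\{15,\lambda_{\max}(H_t(z)^{-1}H_t(w))\}$. Write the least positive integer $b$ with $4^b\ge pK\,\Gamma(w)^\ell$. Set $\delta=2^{-b}\varepsilon$.
3. For $i=0,\dots,\ell$:
   - By simultaneous diagonalization, with a fixed measurable rule, find $T_i$ and numbers $\mu_{i,c}\ge1$ such that
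   $$H_{\tau_i}(x_{i-1})=T_i^TT_i,\qquad H_{\tau_{i-1}}(x_{i-1})=T_i^T\operatorname{diag}(\mu_{i,1}^{-2},\dots,\mu_{i,p}^{-2})T_i.$$
   - Round $T_i(w-x_{i-1})/\delta$ to a nearest $\nu_i\in\mathbb Z^p$ and write its entries.
   - Set $x_i=x_{i-1}+\delta T_i^{-1}\nu_i$.
4. The output is $x_\ell$.

The receiver can reproduce every $T_i$ and $x_i$, and can tell where the packet ends.

**Algorithm 1.** Set $t_0=1$, $k_1=2$, $s_1=0$, and $z_0=\hat\theta_1=0$. For $j=1,2,\dots$:

1. *Both sides* set $t_j=\min\{k_j,\ t_{j-1}+\lceil\sqrt{t_{j-1}}\rceil\}$. They set $\varepsilon_j=1$ if $h(z_{j-1})>1/\log t_j$, and $\varepsilon_j=t_j^{-1/2}$ otherwise.
2. *The quantizer* forms Packet$(t_{j-1},t_j,z_{j-1},\varepsilon_j;w_{t_j})$, with output $z_j$ and length $N_j$. It sends one bit at each time $k_j\le k<k_{j+1}:=k_j+N_j$.
3. *The remote estimator* reports $\hat\theta_k=z_{j-1}$ for $k_j\le k<k_{j+1}$, and then decodes $z_j$.

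Write $L_j=t_j-t_{j-1}$. Then $L_1=1$ and $t_{j-1}<t_j\le2t_{j-1}$.

## 4 Main results

### 4.1 Accuracy of the proposed algorithm

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 has the following properties.*

*i) If $M(\theta)<2$, then*
$$\|\hat\theta_k-w_k\|_{J_k}=O_P(\gamma_k).$$
*In particular, it attains the CRLB scale, and it is lossless if $M(\theta)=1$.*

*ii) If $M(\theta)\ge2$ and $0<\beta<1/h(\theta)$, then for every $\eta>0$,*
$$\|\hat\theta_k-\theta\|_{J_{\lceil\beta k\rceil}}=O(k^\eta)\quad\text{a.s.}$$

**Proof.** The proof has four parts.

**Part 1: One packet.** We show that the output satisfies
$$\|w-x_\ell\|_{H_{t'}(w)}\le\varepsilon,\tag{4}$$
and that, for $\|w\|\le R$ and $\eta>0$, the length satisfies
$$N\le(h(w)+\eta)L+C_{p,R,\eta}\Big[\log K+\log\big(1+\|w-z\|_{H_t(z)}/\varepsilon\big)\Big].\tag{5}$$

Put $K_0=K$ and $K_i=15$ for $i\ge1$. Suppose that $H_{\tau_i}(w)\le K_iH_{\tau_i}(x_{i-1})$, which holds for $i=0$. Rounding gives $\|T_i(w-x_i)\|^2\le p\delta^2$, so
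$$\|w-x_i\|^2_{H_{\tau_i}(w)}\le pK_i\delta^2.\tag{6}$$
By Lemma A.1 and the choice of $b$, we have $\|w-x_i\|_{H_{\tau_i+\ell}(w)}\le\varepsilon\le1$. Since $2e^2<15$, Lemma A.2 yields
$$H_s(w)/15\le H_s(x_i)\le15H_s(w),\qquad s\le\tau_i+\ell.\tag{7}$$
This continues the induction. As $\tau_\ell=t'$, (4) follows.

For $i\ge1$, (6) and (7) give $\|w-x_{i-1}\|^2_{H_{\tau_{i-1}}(x_{i-1})}\le15pK_{i-1}\delta^2$. Hence
$$1+|\nu_{i,c}|\le C\mu_{i,c}\sqrt{K_{i-1}}.$$
Again by (7),
$$\prod_c\mu_{i,c}^2=\frac{\det H_{\tau_i}(x_{i-1})}{\det H_{\tau_{i-1}}(x_{i-1})}\le15^{2p}\frac{\det H_{\tau_i}(w)}{\det H_{\tau_{i-1}}(w)}.$$
The last ratios telescope, so Lemma A.3 gives
$$\sum_{i=1}^\ell\sum_{c=1}^p\log_2(1+|\nu_{i,c}|)\le h(w)L+C(\ell+\log K).$$
The remaining integers satisfy $b\le C(\ell+\log K)$ and $1+|\nu_{0,c}|\le2^b(1+\|w-z\|_{H_t(z)}/\varepsilon)$. There are $p(\ell+1)+1$ integers in all, and $\ell=o(L)$. Applying (3) with a small enough parameter proves (5).

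**Part 2: Packet lengths along a trajectory.** Define
$$\rho_t=\|w_t-\theta\|_{H_t},\qquad \Delta_t=\|w_t-w_{t-1}\|_{H_t}/\gamma_t,\qquad X_t=1+\rho_t^2+\Delta_t .$$
By Lemma B.3, for every $\eta>0$,
$$X_t=O(t^\eta)\ \text{a.s.},\qquad \max_{1\le t\le k}\frac{X_t}{(1+k-t)^\eta}=O_P(1).\tag{8}$$

Since $H_t(\cdot)\ge tI$, (4) and (8) show that $w_{t_j}-\theta$ and $z_j-\theta$ are $O(t_j^{-1/4})$ a.s. The roots of a monic polynomial of degree $m$ are locally $1/m$-Hölder in its coefficients. Therefore $h(z_{j-1})-h(\theta)=o(1/\log t_j)$, and a.s. $\varepsilon_j=\gamma_{t_j}$ for all large $j$.

Consider packet $j\ge2$, with $t=t_{j-1}$, $t'=t_j$ and $z=z_{j-1}$. We have
$$\|z-w_t\|_{H_t(w_t)}\le\varepsilon_{j-1}\le1,\qquad\|w_t-\theta\|_{H_t}=\rho_t,\qquad\|w_{t'}-\theta\|_{H_t}\le\rho_{t'}.$$
Applying Lemma A.2 to these three pairs gives $\log K\le C(1+\rho_t^2+\rho_{t'}^2)$ and
$$\|w_{t'}-z\|_{H_t(z)}\le C\varepsilon_{j-1}+Ce^{\rho_t^2}\sum_{t<l\le t'}\gamma_l\Delta_l.$$
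For large $j$, both $\varepsilon_{j-1}$ and these $\gamma_l$ are at most $\sqrt2\,\varepsilon_j$. Insert these bounds into (5), and use $h(w_{t_j})\to h(\theta)$ and $\log L=o(L)$. For every $a>h(\theta)$ we obtain an a.s. finite random variable $C_a$ such that
$$N_j\le aL_j+C_a\max_{t_{j-1}\le l\le t_j}X_l,\qquad j\ge1.\tag{9}$$
The finitely many initial packets are absorbed in $C_a$.

**Part 3: The case $h(\theta)<1$.** Fix $a\in(h(\theta),1)$. By (8) and (9), $N_j\le\lceil\sqrt{t_j}\rceil-1$ for large $j$. Since
$$k_{j+1}-t_{j+1}=\max\{0,\ k_j-t_j+N_j-\lceil\sqrt{t_j}\rceil\},$$
we eventually have $k_j=t_j$, and hence $L_{j+1}=N_j$. After enlarging $C_a$, (9) holds for all $j\ge1$ with $L_{j+1}$ in place of $N_j$.

Next we bound the age of the remote estimate. Choose $\eta\in(0,1)$ with $(1+a^{-1/2})^\eta<a^{-1/2}$, and put
$$Y_k=C_a\max_{l\le k}X_l(1+k-l)^{-\eta}=O_P(1).$$
Given $k\ge2$, take $j$ with $t_j\le k<t_{j+1}$, and let $v_i=t_{j+1}-t_i$. Then
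$$L_{i+1}\le aL_i+Y_kv_{i-1}^\eta,\qquad1\le i\le j.\tag{10}$$

Let $Q=\max_{0\le i\le j}L_{i+1}/v_i^\eta$. If the maximum is attained at $i=0$, then $Q\le1$. Otherwise take a maximizer $i\ge1$ and put $x=L_i/L_{i+1}$. Since $v_i\ge L_{i+1}$, we have $v_{i-1}\le(1+x)v_i$. Thus
$$Q\ge L_i/v_{i-1}^\eta\ge Qx(1+x)^{-\eta}.$$
The function $x(1+x)^{-\eta}$ is increasing, so $x<a^{-1/2}$. Now (10) gives
$$L_{i+1}\le\sqrt a\,L_{i+1}+a^{-1/2}Y_kv_i^\eta .$$
In either case $Q\le\max\{1,Y_k/(\sqrt a-a)\}$. Since $v_{j-1}=L_j+L_{j+1}\le2Qv_{j-1}^\eta$,
$$D_k:=k-t_{j-1}\le(2Q)^{1/(1-\eta)}=O_P(1).$$

Almost surely, $\hat\theta_k=z_{j-1}$ for all large $k$. With $t=k-D_k$, (4) and Lemmas A.1–A.2 then give
$$\|\hat\theta_k-w_k\|_{H_k}\le\Gamma^{D_k/2}\Big[(1+\rho_t)\gamma_t+\sum_{t<l\le k}\gamma_l\Delta_l\Big].$$
For $t\le l\le k$ we have $\gamma_l\le\sqrt{1+D_k}\,\gamma_k$. Also $\max_{t\le l\le k}X_l=O_P(1)$ by (8). The right side is therefore $O_P(\gamma_k)$. Together with $\rho_k=O_P(1)$, this proves i).

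**Part 4: The case $h(\theta)\ge1$.** Fix $a\in(h(\theta),1/\beta)$, and apply (9) with a smaller value of $a$. For large $j$ there are two possibilities.

- If $t_j<k_j$, then $L_j=\lceil\sqrt{t_{j-1}}\rceil$, so $N_j\le aL_j$ by (8). Hence $k_{j+1}-at_j\le k_j-at_{j-1}$.
- If $t_j=k_j$, then $k_{j+1}-at_j=N_j-(a-1)t_j\le0$, because $N_j=O(\sqrt{t_j})$.

Thus $k_{j+1}\le at_j+O(1)$ a.s. Let $k_j\le k<k_{j+1}$ and $t=t_{j-1}$. Since $t_{j-1}/t_j\to1$, eventually $\lceil\beta k\rceil\le t\le k$. By (4), Lemma A.2 and (8),
$$\|\hat\theta_k-\theta\|_{H_t}\le1+2\rho_t=O(k^\eta)\quad\text{a.s.}$$
This proves ii). ∎

**Remark 3.** RLS–SA does not attain the CRLB scale if any pole has modulus at least one. In that case $\|F^i\|\ge1$ for all $i$, so some diagonal entry of $J_k$ is at least $ck^2$. Within the next $p$ steps, RLS–SA moves that coordinate by at least $ck^{-\alpha}$. This jump has $J_k$-norm at least $ck^{1-\alpha}\to\infty$.

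### 4.2 The unavoidable loss of one-bit schemes

The order $\gamma_k$ in Theorem 1 cannot be improved at any parameter.

**Theorem 2.** *Under Assumptions 1–3, every one-bit scheme satisfies*
$$\lim_{x\downarrow0}\ \limsup_{k\to\infty}\ \mathbb P\big(\|\hat\theta_k-w_k\|_{J_k}\le x\gamma_k\big)=0.$$
*Consequently, a scheme that is lossless at $\theta$ exists if and only if $M(\theta)=1$.*

**Proof.** Condition on the seed and the data up to time $k-1$. Then $\hat\theta_k$ has at most two possible values, and $w_k$ is a fixed vector plus $P_k\phi_kd_k$. The event confines $d_k$ to two intervals, each of length at most $2x\gamma_k/\|P_k\phi_k\|_{J_k}$. Since $d_k$ has a bounded density, it suffices to show that $\gamma_k/\|P_k\phi_k\|_{H_k}=O_P(1)$.

For any $v\ne0$,
$$\|P_k\phi_k\|_{H_k}\ge\frac{\|\phi_k\|_{H_k^{-1}}}{\operatorname{tr}(H_k^{-1}V_k)}\ge\frac{|v^T\phi_k|/\|v\|_{H_k}}{\operatorname{tr}(H_k^{-1}V_k)}.$$
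By Lemma B.1, the denominator has bounded mean. For the vector $v$ of Lemma B.1 iv), the numerator is the modulus of a Gaussian variable with standard deviation at least $c\gamma_k$. The claim follows. ∎

When $M>1$, the loss also appears in the estimation error itself. For a probability density $\varpi$ on $\mathbb R^p$, define the self-normalized asymptotic risk
$$\mathcal R_\varpi(\hat\theta)=\lim_{\kappa\to\infty}\liminf_{k\to\infty}\int\mathbb E_\theta\min\big\{\kappa,\ \sigma^{-2}\|\hat\theta_k-\theta\|_{V_k}^2\big\}\,\varpi(\theta)\,d\theta .$$

**Theorem 3.** *Under Assumptions 1–2, $\mathcal R_\varpi(w)=p$ for every density $\varpi$. In contrast, every one-bit scheme satisfies*
$$\mathcal R_\varpi(\hat\theta)\ge p+\Big(1-\frac2\pi\Big)\int\big(M(\theta)^2-1\big)\varpi(\theta)\,d\theta .$$

**Proof.** First draw $\theta$ from $\mathcal N(w_0,\sigma^2P_0)$. Call this density $\varpi_0$ and the joint expectation $\mathbb E_0$. Let $\mathcal Z_k$ be generated by the seed and the data up to time $k$, and put $g_k=\phi_k^TP_{k-1}\phi_k$.

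Under this prior, (2) is the Kalman filter. Given $\mathcal Z_k$, the vector $V_k^{1/2}(\theta-w_k)/\sigma$ is standard normal. Given $\mathcal Z_{k-1}$, the innovation is $\mathcal N(0,\sigma^2(1+g_k))$. Since $\phi_k^TP_k\phi_k=g_k/(1+g_k)$,
$$V_k^{1/2}(w_k-w_{k-1})/\sigma=\sqrt{g_k}\,Z\,\mathbf n,$$
where $\mathbf n$ is a $\mathcal Z_{k-1}$-measurable unit vector and $Z$ is conditionally standard normal. The matrix $V_k$ and the two possible values of $\hat\theta_k$ are also $\mathcal Z_{k-1}$-measurable. Projecting on $\mathbf n$ gives
$$\|\hat\theta_k-w_k\|_{V_k}/\sigma\ge\sqrt{g_k}\,\min_{i=1,2}|Z-c_i|\tag{11}$$
for some $\mathcal Z_{k-1}$-measurable $c_1,c_2$.

For $\zeta\sim\mathcal N(0,I_p)$ define
$$\chi_\kappa(x)=\mathbb E\min\{\kappa,\|\zeta+x\iota_1\|^2\},\qquad\Psi_\kappa(g)=\inf_{c_1,c_2}\mathbb E\chi_\kappa\big(\sqrt g\min_i|Z-c_i|\big).$$
Both are nondecreasing on $[0,\infty)$, since noncentral chi-square laws increase stochastically with the noncentrality. For $g>0$, the last expectation is continuous in $(c_1,c_2)$ on the compact set $[-\infty,\infty]^2$, and it increases with $\kappa$. The limit in $\kappa$ therefore commutes with the infimum. The best two-level quantizer of a standard normal variable has mean square error $1-2/\pi$ (Max, 1960). Hence
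$$\Psi_\kappa(g)\uparrow p+(1-2/\pi)g,\tag{12}$$
and this also holds for $g=0$. By (11), the truncated loss has conditional mean at least $\Psi_\kappa(g_k)$ given $\mathcal Z_{k-1}$.

To change the prior, put $U=\varpi(\theta)/\varpi_0(\theta)$ and $U_k=\mathbb E_0[U\mid\mathcal Z_k]$. By Remark 2 and Lemma B.3, $w_k\to\theta$ a.s. Martingale convergence thus gives $U_k\to U$ a.s. and in $L^1$. The truncated loss is bounded, so the integral in the definition of $\mathcal R_\varpi$ is at least
$$\mathbb E_0[U_{k-1}\Psi_\kappa(g_k)]-o(1).$$

Lemma B.2 gives $\liminf g_k\ge M(\theta)^2-1$ a.s. By Fatou's lemma, the lower limit of the integral is at least $\mathbb E_0[U\Psi_\kappa(c(M^2-1))]$ for each $c\in(0,1)$. Let $\kappa\to\infty$ using (12), and then let $c\uparrow1$.

For RLS, the same integral equals $\mathbb E_0[U_k]\chi_\kappa(0)+o(1)$, and $\chi_\kappa(0)\uparrow p$. ∎

### 4.3 The data-rate limit

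**Theorem 4.** *Under Assumptions 1–2, fix any one-bit scheme. For Lebesgue-almost every $\theta$ with $M(\theta)>2$, and every $\beta\in(1/h(\theta),1]$,*
$$\liminf_{k\to\infty}\ k^{-1/2}\,\|\hat\theta_k-\theta\|_{J_{\lceil\beta k\rceil}}>0\quad\text{a.s.}$$
*In particular, the scheme does not attain the CRLB scale at these $\theta$.*

**Proof.** Fix the seed, and fix rational numbers $\beta\in(0,1]$ and $h_0>1/\beta$. Put $t=\lceil\beta k\rceil$ and $R=\sqrt{ck}$, where $c>0$ is chosen below. For $z\in\mathbb R^p$ let
$$\Theta_z=\{\vartheta:\ h(\vartheta)\ge h_0,\ \|z-\vartheta\|_{H_t(\vartheta)}\le R\}.$$
If $\vartheta\in\Theta_z$ and $t\ge2$, Lemmas A.2 and A.3 give
$$\|\vartheta-z\|_{H_t(z)}\le\sqrt2Re^{R^2},\qquad\det H_t(z)\ge(1+R)^{-2p}\,4^{h_0(t-1)}.$$
So $\Theta_z$ is empty or lies in an ellipsoid of volume at most $Ck^pe^{pck}2^{-\beta h_0k}$.

The estimate $\hat\theta_k$ has at most $2^k$ possible values $z$. The union of the corresponding sets $\Theta_z$ has volume at most
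$$Ck^pe^{pck}\,2^{-(\beta h_0-1)k},$$
which is summable in $k$ when $c$ is small. By the Borel–Cantelli lemma, almost every $\theta$ with $h(\theta)\ge h_0$ belongs to only finitely many of these unions. For such $\theta$ and all large $k$, we have $\|\hat\theta_k-\theta\|_{H_t}>\sqrt{ck}$ whatever bits are sent.

Fubini's theorem handles the seed. A union over rational $\beta,h_0$, together with the monotonicity of $J_t$ in $t$, completes the proof. ∎

**Remark 4.** Theorems 1 ii) and 4 define the effective sample fraction. For $\beta<1/\log_2M$, the first $k$ bits deliver the accuracy of $\beta k$ original samples up to a factor $k^{o(1)}$. For $\beta>1/\log_2M$ and almost every such parameter, every scheme misses that accuracy by a factor of order at least $\sqrt k$.

## 5 Examples

The following examples are direct consequences of the theorems.

**Poles on the unit circle.** The first example of Liu et al. (2026) has $\theta=[0.2,1,0.6,-0.2,-0.6]^T$. Its input is $3\sin(\pi k/4)$ plus Gaussian white noise. The poles are $e^{\pm i\arccos(-0.1)}$, so Assumption 3 holds and $M=1$. Here $J_k\ge c\operatorname{diag}(k^2,k^2,k,k,k)$. Algorithm 1 is lossless and estimates $a_1,a_2$ with error $O_P(1/k)$. RLS–SA with $\alpha=0.95$ keeps moving these coordinates by $k^{-0.95}$. The total squared error does not reveal the difference, since the input coefficients dominate it.

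**One explosive pole.** Let $m=n=1$ and $a_1=-1.5$. Algorithm 1 attains the CRLB scale and estimates $a_1$ with error $O_P(1.5^{-k})$. For priors concentrated near this point, every one-bit scheme has risk at least about $2+1.25(1-2/\pi)\approx2.45$. The risk of RLS is $2$.

**Two explosive poles.** With poles $1.5$ and $-1.5$, we have $M=2.25$. For almost every nearby system, the link can deliver only about $1/\log_22.25\approx85\%$ of the samples.

## 6 Conclusion

For Gaussian ARX experiments in open loop, one-bit identification has two thresholds. Equivalence to least squares holds exactly up to $M=1$. The scale of the original CRLB is attainable for $M<2$ and is lost almost everywhere for $M>2$.

Our upper bounds hold in probability or almost surely, and they require a random input component. They therefore do not subsume the moment bounds or the deterministic inputs treated by Liu et al. (2026). We do not claim that the constant in Theorem 3 is attained, and we leave open whether the CRLB scale is attainable on the null set $M=2$.

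## Appendix A. Lemmas

In this appendix the parameter is arbitrary.

**Lemma A.1.** *For $t\ge1$,*
$$tI\le H_t\le tG_t,\quad G_t\le G_{t+1}\le\Gamma G_t,\quad H_t\le H_{t+1}\le\Gamma H_t,\quad FH_tF^T\le\|F\|^2H_t .$$

**Proof.** Use $F^i(FF^T)(F^i)^T\le\|F\|^2F^i(F^i)^T$, together with $G_{t+1}=I+FG_tF^T$ and $H_{t+1}=(t+1)I+FH_tF^T$. ∎

The next inequality is analogous to the stability of self-concordant Hessians (Nesterov and Nemirovskii, 1994), but it holds at every radius.

**Lemma A.2.** *If $\|\vartheta'-\vartheta\|_{H_t(\vartheta)}\le R$, then for all $1\le s\le t$,*
$$(1+R)^{-2}H_s(\vartheta)\le H_s(\vartheta')\le2e^{2R^2}H_s(\vartheta).$$

**Proof.** Since $H_s\le H_t$, it suffices to take $s=t$. For $\xi=(\xi_0,\dots,\xi_{t-1})\in\mathbb R^{pt}$, let $x_0=0$ and $x_{l+1}=F(\vartheta)x_l+\xi_l$. The functional $\xi\mapsto v^Tx_l$ has norm $\|v\|_{G_l(\vartheta)}$. Hence the map $\mathcal X_\vartheta:\xi\mapsto(v^Tx_l)_{l=1}^t$ has Frobenius norm $\|v\|_{H_t(\vartheta)}$.

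Under $\vartheta'$, the same trajectory is produced by
$$\xi'_l=\xi_l+\iota_1(\vartheta'-\vartheta)^Tx_l .$$
Write $\xi'=\mathcal U\xi$. Then $\mathcal U$ is unit lower triangular and $\mathcal X_\vartheta=\mathcal X_{\vartheta'}\mathcal U$.

Put $c_0=0$, $c_l=\|\vartheta'-\vartheta\|^2_{G_l(\vartheta)}$, and $E_l=\sum_{i<l}\|\xi_i\|^2$. Then $\sum_{l<t}c_l\le R^2$ and $\|\xi_l'-\xi_l\|^2\le c_lE_l$. This gives $\|\mathcal U\|\le1+R$. It also gives
$$E_{l+1}\le(1+2c_l)E_l+2\|\xi_l'\|^2 .$$
Iterating, $\|\xi\|^2\le2e^{2R^2}\|\xi'\|^2$, that is, $\|\mathcal U^{-1}\|^2\le2e^{2R^2}$. Comparing the Frobenius norms of $\mathcal X_\vartheta$ and $\mathcal X_{\vartheta'}$ proves both bounds. ∎

**Lemma A.3.** *For $t\ge2$, $\det H_t(\vartheta)\ge M(\vartheta)^{2(t-1)}$. For $t,L\ge1$ and $\|\vartheta\|\le R$,*
$$\det H_{t+L}(\vartheta)\le(L+1)^{C_{p,R}}M(\vartheta)^{2L}\det H_t(\vartheta).$$

**Proof.** We have $H_t\ge I+F^{t-1}(F^{t-1})^T$. By Weyl's inequality, the product of the $i$ largest singular values dominates the product of the $i$ largest eigenvalue moduli. This gives the first bound.

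For the second,
$$H_{t+L}=\sum_{i<L}(t+L-i)F^i(F^i)^T+F^LH_t(F^L)^T\le(L+1)\sum_{i=0}^LF^iH_t(F^i)^T.$$
The matrix $H_t^{-1/2}FH_t^{1/2}$ has norm at most $\|F\|$ by Lemma A.1. Let $T$ be an upper triangular Schur form of it, with $|T_{11}|\ge\dots\ge|T_{pp}|$. Then
$$\frac{\det H_{t+L}}{\det H_t}\le(L+1)^p\det\sum_{i=0}^LT^i(T^i)^*.$$

Row $c$ of $T^i$ is a sum over at most $(i+1)^p$ nondecreasing index paths. Each path has fewer than $p$ off-diagonal factors, and its diagonal factors have modulus at most $|T_{cc}|$. The row therefore has norm at most
$$\big((i+1)(1+\|F\|)\big)^p\max\{1,|T_{cc}|\}^i.$$
Hadamard's inequality completes the proof. ∎

**Lemma A.4.** *Form $G_t,H_t$ from any fixed real square matrix $F$ of size at most $p$.*

*i) If all eigenvalues lie in the closed unit disc, then $G_{2t}\le CG_t$ and $tG_t\le CH_t$.*

*ii) If all eigenvalues lie outside it, then $G_t\asymp H_t\asymp F^t(F^t)^T$.*

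**Proof.** i) Let $t\ge p$ and $s=\lfloor t/p\rfloor$. By Cayley–Hamilton, $F^s$ is annihilated by a monic polynomial of degree $p$ with all zeros in the closed disc. So for $t\le i<t+s$,
$$F^i=\sum_{j=1}^pc_jF^{i-js},\qquad\sum_jc_j^2\le4^p.$$
The exponents $i-js$ are distinct and lie in $[0,t)$. Cauchy–Schwarz gives $G_{t+s}\le(1+4^p)G_t$. Since $s\ge t/(2p)$, repeating this $2p$ times gives $G_{2t}\le CG_t$. The values $t<p$ affect only $C$. Finally, $H_t\ge(t/2)G_{\lceil t/2\rceil}\ge ctG_t$.

ii) We have $F^{-t}H_t(F^{-t})^T=\sum_{i=1}^tiF^{-i}(F^{-i})^T$. This lies between its first term and the sum of the convergent series. The same argument applies to $G_t$. ∎

## Appendix B. Properties of the RLS algorithm

Assumptions 1–3 are in force, and $\mathcal F_k$ is generated by $d_l,e_l$, $l\le k$.

Choose a real $S$ with $SFS^{-1}=\operatorname{diag}(F_+,F_-)$, where $F_+$ carries the eigenvalues outside the closed unit disc. This block is absent if $M=1$. Write $S\phi_k=(\phi_k^+,\phi_k^-)$ and $v=S^T(v_+,v_-)$, and form $G_t^\pm,H_t^\pm$ from $F_\pm$. Since $SS^T\asymp I$,
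$$SG_tS^T\asymp\operatorname{diag}(G_t^+,G_t^-),\qquad SH_tS^T\asymp\operatorname{diag}(H_t^+,H_t^-).\tag{13}$$

**Lemma B.1.**

*i) $\mathbb E[\phi_k\phi_k^T]\le CG_k$.*

*ii) If $l\ge0$ and $k-l>p$, then given $\mathcal F_l$, the vector $\phi_k$ is Gaussian with covariance at least $cG_{k-l}$.*

*iii) $J_k\asymp H_k$ for $k>p$.*

*iv) $G_k\le C\gamma_k^2H_k$, and some fixed $v\ne0$ satisfies $\|v\|_{G_k}\ge c\gamma_k\|v\|_{H_k}$ for all $k$.*

**Proof.** By Wiener's lemma, the input filter has an absolutely summable causal inverse. Its finite triangular Toeplitz matrices and their inverses are therefore uniformly bounded.

i) By (1), the covariance of $\phi_k$ is at most $CG_k$. Its mean is $\psi_k-F^k\psi_0$, whose outer product is at most $C(I+F^k(F^k)^T)\le CG_k$.

ii) Put $E=[\iota_1,\iota_{m+1}]$ and $\Omega_s=\sum_{i<s}F^iEE^T(F^i)^T$. The conditional covariance is at least $c\Omega_s$ with $s=k-l-1$. The pair $(F,E)$ is controllable, because $(F_0,E)$ is controllable and $F$ differs from $F_0$ by state feedback. Hence $\Omega_p>0$, and
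$$p\,\Omega_s\ge\sum_{i=0}^{s-p}F^i\Omega_p(F^i)^T\ge cG_{s-p+1}\ge c\Gamma^{-p}G_{s+1}.$$

iii) Sum i), and sum ii) with $l=0$.

iv) The upper bound follows from (13) and Lemma A.4. If $M=1$, any $v\neq0$ works, since $H_k\le kG_k$. If $M>1$, take $v_-=0$. ∎

**Lemma B.2** (cf. Anderson, 1959; Lai and Wei, 1983). *Suppose $M>1$. Almost surely, $F_+^{-k}\phi_k^+$ converges to a vector $W$ such that $W,F_+^{-1}W,\dots,F_+^{1-p}W$ span the whole space. Moreover,*
$$\liminf_{k\to\infty}\phi_k^TP_{k-1}\phi_k\ge M^2-1\quad\text{a.s.}$$

**Proof.** By (1), the increments of $F_+^{-k}\phi_k^+$ are exponentially small in $L^2$, so the sequence converges a.s. and in $L^2$. The limit is Gaussian, and it is nondegenerate by Lemmas B.1 ii) and A.4 ii). The companion structure gives each eigenvalue of $F_+$ a one-dimensional eigenspace. Thus $F_+^{-1}$ has a cyclic vector. Its non-cyclic vectors are the zeros of a nonzero polynomial, so $W$ is a.s. cyclic.

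Let $V_k^+$ be the upper left block of $SV_kS^T$. Then
$$F_+^{-k}V_{k-1}^+(F_+^{-k})^T\to Q:=\sum_{i\ge1}F_+^{-i}WW^T(F_+^{-i})^T>0 .$$
Since $Q+WW^T=F_+QF_+^T$,
$$\phi_k^TP_{k-1}\phi_k\ge(\phi_k^+)^T(V_{k-1}^+)^{-1}\phi_k^+\to W^TQ^{-1}W=\frac{\det(Q+WW^T)}{\det Q}-1=M^2-1.\qquad∎$$

Call a nonnegative random sequence *tempered* if it satisfies (8) for every $\eta>0$. Sums, products and one-step delays of tempered sequences are tempered. A sequence whose moments of each order are uniformly bounded is tempered, by Markov's inequality, a union bound and the Borel–Cantelli lemma.

**Lemma B.3.** *The sequences $\rho_t=\|w_t-\theta\|_{H_t}$ and $\Delta_t=\|w_t-w_{t-1}\|_{H_t}/\gamma_t$ are tempered.*

**Proof.** Parts 1 and 2 show that $\Lambda_t=\|H_t^{1/2}P_tH_t^{1/2}\|$ is tempered.

**Part 1: The non-explosive block.** We use the block small-ball method of Simchowitz et al. (2018). Put
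$$\Xi_k=(H_k^-)^{-1/2}\sum_{l\le k/4}\phi_l^-(\phi_l^-)^T\,(H_k^-)^{-1/2},\qquad\underline\lambda_k=\min\{1,\lambda_{\min}(\Xi_k)\}.$$
Take an integer $N\ge2$ such that $s=\lfloor k/(8N)\rfloor>p$, and fix $v\neq0$.

For $0\le i<N$, consider the block $2is+s<l\le2is+2s$. Given $\mathcal F_{2is}$, each $v^T\phi_l^-$ in this block is Gaussian with variance at least $\varsigma^2:=c\|v\|^2_{G_s^-}$. Its modulus is below $\varsigma/4$ with conditional probability at most $1/4$. By Markov's inequality, the block's sum of squares is at least $s\varsigma^2/32$ with conditional probability at least $1/2$. All $N$ blocks fail with probability at most $2^{-N}$.

Lemma A.4 i) and $H_k^-\le kG_k^-$ give $s\varsigma^2/32\ge N^{-C_1}\|v\|^2_{H_k^-}$ for some constant $C_1$. Hence, for each unit vector $x$,
$$\mathbb P(x^T\Xi_kx<N^{-C_1})\le2^{-N}.$$
Also $\mathbb P(\|\Xi_k\|>N)\le C/N$ by Lemma B.1 i). A net of the unit sphere with mesh $\frac12N^{-(C_1+1)/2}$ has size polynomial in $N$. A union bound over this net, and the triangle inequality for $\|\Xi_k^{1/2}x\|$, give
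$$\mathbb P\big(\underline\lambda_k<N^{-C_1}/4\big)\le C/N .$$
Thus $1/\underline\lambda_k=O_P(1)$ as $k\to\infty$. Taking $k=2^i$ and $N=i^2$, the Borel–Cantelli lemma also gives $1/\underline\lambda_{2^i}=O(i^{2C_1})$ a.s.

**Part 2: Combining the blocks.** By Lemmas A.4 ii) and B.2, there is a.s. a $\lambda_+>0$ such that, for large $k$ and $k/2\le t\le k$,
$$\sum_{t-p<l\le t}\phi_l^+(\phi_l^+)^T\ge\lambda_+H_t^+,\qquad\sum_{l\le k/4}\phi_l^+(\phi_l^+)^T\le e^{-2ck}H_t^+ .$$
By Lemmas A.4 i) and B.1 i), the Gaussian vectors $\sqrt l\,(H_l^-)^{-1/2}\phi_l^-$ have bounded moments. So a.s., for large $t$,
$$\sum_{t-p<l\le t}\phi_l^-(\phi_l^-)^T\le t^{-1/2}H_t^-.$$
Apply the triangle inequality on each of these two index sets:
$$\|v\|_{V_t}\ge\underline\lambda_k^{1/2}\|v_-\|_{H_t^-}-e^{-ck}\|v_+\|_{H_t^+},$$
$$\|v\|_{V_t}\ge\lambda_+^{1/2}\|v_+\|_{H_t^+}-t^{-1/4}\|v_-\|_{H_t^-}.$$
Add these inequalities and use (13). Almost surely, for all large $k$ with $\underline\lambda_k\ge k^{-1/4}$,
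$$\max_{k/2\le t\le k}\Lambda_t\le C(1/\underline\lambda_k+1/\lambda_+).$$
If $M=1$, the first inequality alone gives this bound with $\lambda_+=1$.

By Part 1, the maximum is $O_P(1)$, and $\Lambda_t=O((\log t)^{2C_1})$ a.s. The latter bound also controls the terms $t<k/2$ in (8). So $\Lambda_t$ is tempered.

**Part 3: The estimates.** From (2), for $t\ge2$,
$$\rho_t\le\Lambda_t\Big\|P_0^{-1}(w_0-\theta)+\sum_{l\le t}\phi_ld_l\Big\|_{H_t^{-1}},$$
$$\Delta_t\le\Lambda_t\frac{\|\phi_t\|_{H_t^{-1}}}{\gamma_t}\Big(|d_t|+\sqrt\Gamma\,\|\phi_t\|_{H_t^{-1}}\,\rho_{t-1}\Big).$$

The vector $H_t^{-1/2}\sum_{l\le t}\phi_ld_l$ has bounded second moment, by martingale orthogonality and Lemma B.1 i). Its entries are polynomials of degree at most two in Gaussian variables. For such polynomials, every $L^q$ norm is at most $C_q$ times the $L^2$ norm (Janson, 1997, Chapter 5). By Lemma B.1 i) and iv), the Gaussian vector $H_t^{-1/2}\phi_t/\gamma_t$ also has bounded moments of every order. Hence $\rho_t$ is tempered, and then so is $\Delta_t$. ∎
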